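\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled,vlined]{algorithm2e}
\DontPrintSemicolon
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\TV}{\mathrm{TV}}
\allowdisplaybreaks

\title{Sequential Nonparametric Clustering of Data Sequences:\\ The Achievable Error Exponents and a Sharp Gain of $e$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study single-linkage (SLINK) clustering of $M$ i.i.d.\ data sequences with arbitrary unknown distributions. The error exponent of a universal algorithm on an instance is the limiting ratio of $-\ln P_e$ to the expected number of samples, both evaluated on that instance. First, we determine which exponents can be achieved simultaneously. A lower semicontinuous function of the instance is achievable if and only if it satisfies one product inequality for each cycle of instances. The result extends to bandit sampling. Next, we give one sequential algorithm that achieves, on \emph{every} instance, $e=2.718\ldots$ times the Chernoff exponent that limits fixed-confidence guarantees. No larger constant is valid for all problem sizes. In contrast, no constant factor above $1$ can be guaranteed over fixed sample size SLINK. Finally, for the maximum mean discrepancy and instances close to a generic tie between two clusterings, we show that the best gain over fixed sample size clustering is exactly $4$. A simple stopping rule attains it, whereas the existing SLINK-SEQ algorithm has no gain in this limit.
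\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose that $M$ independent data sequences are observed, each i.i.d.\ from an unknown distribution. The sequences are to be divided into $K$ clusters according to the distances between their distributions. No parametric model is assumed, and distance is measured by the maximum mean discrepancy (MMD) or the Kolmogorov--Smirnov distance (KSD). A fixed sample size (FSS) algorithm reads a prescribed number of samples. A sequential algorithm chooses its sample size $N$ from the data.

Exponential consistency is known for $k$-medoids and linkage-based clustering in the FSS setting \cite{wang19,wang20}, and for sequential $k$-medoids clustering \cite{sreeni}. Singh, Rajagopalan and Bhashyam \cite{source} proved it for SLINK under the weak separation condition $d_I<d_H$. They also introduced SLINK-SEQ, which stops when the estimated inter-cluster distance exceeds $C/\sqrt n$. In their experiments, the curve of $\ln P_e$ against $\E[N]$ is steeper for SLINK-SEQ than for FSS SLINK. They asked for the fundamental limit on this slope, and for an extension to bandit sampling.

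The familiar limits concern a different quantity. If the error probability is at most $\delta$ on \emph{all} instances, then $\ln(1/\delta)/\E_P[N]$ is asymptotically at most the Chernoff exponent $S(P)$. This is the smallest divergence from $P$ to an instance with another answer \cite{chernoff,kcg}. Bounds of this kind are attained in parametric identification and clustering problems \cite{gk,yang,chandran}. Optimal fixed-confidence rates for general models are studied in \cite{agrawal,degenne}, and kernel clustering with bandit feedback in \cite{thuot}.

These bounds do not limit the slope in \cite{source}, which involves the actual error probability on $P$. In fact, nothing limits that slope at a single instance. Fix a partition $\pi_0$, stop at time $C$ if SLINK returns $\pi_0$, and otherwise continue until time $C^2$. This algorithm is consistent, and its slope is infinite on every instance whose true partition is $\pi_0$. The meaningful question is therefore which slopes one algorithm can have on all instances at once.

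Our contributions are the following (see also Table \ref{tab:summary}).
\begin{itemize}
\item We characterize the achievable lower semicontinuous exponent functions, with or without bandit sampling (Theorem \ref{thm:cycle}).
\item We give an algorithm whose exponent is at least $e\,S(P)$ on every instance $P$, for both MMD and KSD (Theorem \ref{thm:e}). There is no assumption on the distributions.
\item We show that $e$ is the largest constant valid for all $M$ and $K$, already for the Gaussian kernel used in \cite{source}. Relative to the FSS exponent $F(P)$, the largest such constant is $1$. Relative to $\sqrt{S(P)F(P)}$, it is $3.13\ldots$ (Theorem \ref{thm:sharp}).
\item For MMD near a generic tie, the best gain over FSS clustering is $4$. It is attained by comparing the estimate of $d_H-d_I$ with $C/n$. SLINK-SEQ has no limiting gain there, whatever power of $n$ is used in its threshold (Theorem \ref{thm:four}).
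\end{itemize}

\begin{table}[t]
\centering
\caption{Exponents of Universal Clustering Algorithms}
\label{tab:summary}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
\textbf{Algorithm} & \textbf{Exponent on every instance} & \textbf{Exponent$/F$ near a simple tie (MMD)}\\ \hline
FSS SLINK & $\ge F$ & $1$\\ \hline
SLINK-SEQ \cite{source} & $>0$ & $\le 1$\\ \hline
Any algorithm meeting the fixed-confidence bound & $\ge S$ & $1$\\ \hline
SLINK-GLR, $b=1-1/e$ & $\ge eS$ & $\ge 3.72$\\ \hline
SLINK-GLR, $b=1/2$ & $\ge\max\{2.48\,S,\ 3.13\sqrt{SF}\}$ & $\ge4$\\ \hline
SLINK-GAP & $>0$ & $\ge4$\\ \hline
\end{tabular}
\end{table}

Several ingredients have classical origins. A factor of $4$ is known for testing two close simple hypotheses \cite{aivazyan}; see \cite{berk} for other efficiency calculations for sequential tests. Asking for the largest multiple of a benchmark exponent that is universally achievable follows Feder and Merhav \cite{feder}. The closest recent work is that of Li and Wang \cite{liwang}. They find instance-dependent exponents for binary classification under prescribed constraints on the stopping time and on one exponent. Here, the dependence of $\E[N]$ on the instance is itself optimized. Our proof of Theorem \ref{thm:cycle} uses Rockafellar's construction of a potential from cycle inequalities \cite{rock} and the guess-and-verify scheme of Yamamoto and Itoh \cite{yi}.

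Section \ref{sec:model} sets up the problem, and Section \ref{sec:region} characterizes the achievable exponents. Section \ref{sec:alg} presents the algorithm and proves that its constants are sharp. Section \ref{sec:ties} treats nearly tied instances, and Section \ref{sec:concl} concludes. Two approximation lemmas are proved in the Appendix.

\section{System Model and Preliminaries}
\label{sec:model}

\subsection{Clustering problem setup}
The samples lie in a Euclidean space $\mathcal X$. A \emph{tuple} $P=(P_1,\dots,P_M)$ lists the distributions of the sequences, and $\hat P_n$ is the tuple of empirical distributions after $n$ samples of each. We write
\[
D(P\|Q)=\sum_i D(P_i\|Q_i),\qquad \TV(P,Q)=\max_i\TV(P_i,Q_i)
\]
for the Kullback--Leibler divergence and the total variation distance.

The distance $d$ is either the KSD, with $\mathcal X=\mathbb R$, or the MMD of a bounded, uniformly continuous kernel for which $d\not\equiv0$. In both cases $d(p,q)=\|p-q\|$ for a seminorm, and $d\le B\cdot\TV$ for a constant $B$. Distances are estimated by applying $d$ to $\hat P_n$.

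The number of clusters $K$ is known, and $2\le K<M$. Let $\pi$ be a partition of the indices into $K$ blocks. As in \cite{source}, $d_H^\pi(P)$ is the smallest distance between members of different blocks. The quantity $d_I^\pi(P)$ is the maximum, over all splits of a block into two nonempty parts, of the smallest distance between the parts. Put $g_\pi=d_H^\pi-d_I^\pi$. Then
\begin{equation}
|g_\pi(P)-g_\pi(Q)|\le4\max_i d(P_i,Q_i).
\label{eq:lip}
\end{equation}
If $\pi'\ne\pi$, then $\pi$ splits some block of $\pi'$. Hence
\begin{equation}
d_H^\pi\le d_I^{\pi'}\quad\text{and, by symmetry,}\quad g_\pi+g_{\pi'}\le0.
\label{eq:disjoint}
\end{equation}

We call $P$ an \emph{instance} if its gap $\Delta(P)=\max_\pi g_\pi(P)$ is positive. This is the condition $d_I<d_H$. The maximizing partition $\pi(P)$ is then unique, and SLINK returns it when given the distances of $P$ \cite[Sec.~III-B]{source}. Let $\Alt(P)$ be the set of instances $Q$ with $\pi(Q)\ne\pi(P)$.

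\subsection{Consistency and error exponents}
An \emph{algorithm} is a family of possibly randomized procedures indexed by $C=1,2,\dots$. Unless stated otherwise, a procedure samples all sequences together until a stopping time $N\ge1$. Under \emph{bandit sampling}, it adaptively takes $N_i$ samples of sequence $i$, and $N=\frac1M\sum_iN_i$. An FSS algorithm has $N=C$.

Let $P_e(P)$ be the probability under $P$ that the output is not $\pi(P)$. The algorithm is \emph{consistent} if, on every instance, $\E_P[N]<\infty$ and $P_e(P)\to0$ as $C\to\infty$. Its \emph{exponent} is
\[
\alpha(P)=\liminf_{C\to\infty}\frac{-\ln P_e(P)}{\E_P[N]}.
\]
A function $a$ on instances is \emph{achievable} if some consistent algorithm has $\alpha(P)\ge a(P)$ for all $P$.

We use the standard consequence of Wald's identity and data processing \cite[Lemma 1]{kcg}. For $Q\in\Alt(P)$ with $D(Q\|P)<\infty$,
\begin{equation}
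\sum_i\E_Q[N_i]\,D(Q_i\|P_i)\ \ge\ (1-P_e(Q))\ln\frac1{P_e(P)}-\ln2.
\label{eq:com}
\end{equation}
For a consistent algorithm that samples all sequences together, it follows that
\begin{equation}
\E_Q[N]/\E_P[N]\to\tau\quad\Longrightarrow\quad\alpha(P)\le\tau D(Q\|P).
\label{eq:ratio}
\end{equation}

\subsection{Two benchmark exponents}
For an instance $P$ with partition $\pi$, define
\[
S(P)=\inf_{Q\in\Alt(P)}D(P\|Q),\qquad F(P)=\inf_{R:\,g_\pi(R)\le0}D(R\|P).
\]
Both are positive by \eqref{eq:lip} and Pinsker's inequality. By Lemma \ref{lem:cross}(a) in the Appendix, the infimum defining $S$ can also be taken over $\{R:g_\pi(R)\le0\}$. Taking every $R_i$ to be the average of the $P_i$ shows that $S(P)\le M\ln M$.

If $P_e\le\delta$ on all instances, then \eqref{eq:com} gives the \emph{fixed-confidence bound}
\[
\E_P[N]\ge(1-o(1))\frac{\ln(1/\delta)}{S(P)}\qquad(\delta\to0).
\]
We say that an algorithm with this guarantee \emph{meets} the bound if asymptotic equality holds on every instance. The exponent $F$ describes the FSS setting.

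\begin{proposition}
\label{prop:fss}
FSS SLINK has $\alpha\ge F$. If $d$ is an MMD and every $P_i$ has full support, then $F(P)=\inf_{Q\in\Alt(P)}D(Q\|P)$, and every consistent FSS algorithm has $\alpha(P)\le F(P)$.
\end{proposition}
\begin{proof}
SLINK errs only if $g_\pi(\hat P_n)\le0$. The set $\{g_\pi\le0\}$ is weakly closed for MMD, and closed in the topology of setwise convergence for KSD. The first claim is therefore the upper bound in Sanov's theorem \cite{gor,dz}. The identity is Lemma \ref{lem:cross}(b). The last claim then follows from \eqref{eq:ratio} with $\tau=1$.
\end{proof}

\subsection{Quantization}
Cut the real line at the multiples of $2^{-k}$ in $[-k,k]$, with each cut point belonging to the interval on its left. Products of these intervals divide $\mathcal X$ into finitely many cells. Let $A_k$ contain one point of each cell. \emph{Quantizing} a sample replaces it by the point of its cell, and turns $P$ into a tuple $P^{[k]}$ on $A_k$.

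For an instance $Q$ on $A_k$, let $S_k(Q)$ and $F_k(Q)$ be the infima of $D(Q\|R)$ and $D(R\|Q)$, respectively, over tuples $R$ on $A_k$ with $g_{\pi(Q)}(R)\le0$. Set $S_k(Q)=0$ if $Q$ is not an instance. Lemma \ref{lem:quant} in the Appendix shows that quantization loses nothing as $k\to\infty$.

\section{Characterization of the Achievable Exponents}
\label{sec:region}

A \emph{cycle} is a list of instances $P^1,\dots,P^L,P^{L+1}=P^1$ with $P^{t+1}\in\Alt(P^t)$ and $D(P^{t+1}\|P^t)<\infty$ for all $t$. An \emph{allocation} $w$ assigns to each instance $Q$ weights $w_i(Q)\ge0$ with sum $M$. We write $D_w(Q\|P)=\sum_iw_i(Q)D(Q_i\|P_i)$.

We call $a$ \emph{lower semicontinuous} if $a(P)\le\liminf a(P^k)$ whenever instances $P^k$ converge weakly to the instance $P$ and their pairwise distances converge to those of $P$. For MMD, the condition on distances is automatic.

\begin{theorem}
\label{thm:cycle}
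A lower semicontinuous function $a$ with values in $[0,\infty)$ is achievable if and only if every cycle satisfies
\begin{equation}
\prod_{t=1}^La(P^t)\ \le\ \prod_{t=1}^LD(P^{t+1}\|P^t).
\label{eq:cycle}
\end{equation}
It is achievable with bandit sampling if and only if, for some allocation $w$, every cycle satisfies \eqref{eq:cycle} with $D_w$ in place of $D$. Both conditions are necessary even without semicontinuity.
\end{theorem}

\begin{proof}
We treat both statements together. For the first, $w_i\equiv1$ throughout.

\emph{Necessity.} Procedure $C$ defines the allocation $w^C_i(Q)=\E_Q[N_i]/\E_Q[N]$. By Tychonoff's theorem, the sequence $w^C$ has a cluster point $w$ for pointwise convergence. Along a cycle, \eqref{eq:com} and consistency give
\[
(1-o(1))\ln\frac1{P_e(P^t)}\le\E_{P^{t+1}}[N]\,D_{w^C}(P^{t+1}\|P^t).
\]
Multiply over $t$ and divide by $\prod_t\E_{P^t}[N]$. The expected sample sizes on the right cancel. Now pass to a subsequence along which $w^C\to w$ at the instances of the cycle.

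\emph{Sufficiency.} We construct the $k$th procedure. Put $\eta=1/k$, $a_k=\min\{a,k\}$ and $w_i'=w_i+\eta$. Quantize each sample, and with probability $\eta$ replace it by a uniform point of $A_k$. Let $\mathcal K$ be the compact set of tuples on $A_k$ with gap at least $\eta$ and all masses at least $\eta/|A_k|$. In this proof, closeness is measured by $\TV$.

\emph{Step 1: a finite set of instances.} On pairs in $\mathcal K$ with different partitions, $D_{w'}$ is bounded away from zero. Also, $D(q\|p)$ is uniformly continuous when the masses of $p$ are bounded below. Hence there is $\xi>0$ with two properties. First, members of $\mathcal K$ within $\xi$ of each other have the same partition. Second,
\begin{equation}
\sum_iw_i'(V')D(Q_i\|P_i)\ge(1-\eta)D_{w'}(V'\|V)
\label{eq:uc}
\end{equation}
whenever $V,V'\in\mathcal K$ have different partitions, $P\in\mathcal K$ is within $\xi$ of $V$, and $Q$ is a tuple on $A_k$ within $4\xi$ of $V'$.

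Cover $\mathcal K$ by finitely many subsets of diameter at most $\xi$. In each, choose a representative at which $a_k$ is within $\eta$ of its supremum on the subset. Thus each $P\in\mathcal K$ has a representative $V$ within $\xi$ such that $a_k(V)\ge a_k(P)-\eta$.

\emph{Step 2: sample sizes.} For representatives with different partitions, give the edge $V\to V'$ the weight $a_k(V)/D_{w'}(V'\|V)$. Let $T(V')$ be the largest product of weights along a walk ending at $V'$, where the empty walk has product $1$. By hypothesis, closed walks have product at most $1$. Hence $1\le T<\infty$, and
\begin{equation}
T(V')\,D_{w'}(V'\|V)\ge a_k(V)\,T(V).
\label{eq:potential}
\end{equation}

\emph{Step 3: guess and verify.} Fix a large integer $n$. A round begins with $\lceil\sqrt n\rceil$ samples of each sequence. Among the representatives within $2\xi$ of their empirical tuple, choose $V'$ with the least $T(V')$. If there is none, begin a new round. Otherwise, take $\lceil nT(V')w_i'(V')\rceil$ fresh samples of sequence $i$. If their empirical tuple is within $4\xi$ of $V'$, output $\pi(V')$; if not, begin a new round. After $n^2$ rounds, stop with an arbitrary output.

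Suppose that the processed data have law $P\in\mathcal K$, with representative $V$. As $n\to\infty$, both empirical tuples of a round are within $\xi$ of $P$ with probability $1-o(1)$, uniformly in $P$. In that event $V$ is a candidate, so $T(V')\le T(V)$, and the procedure stops. Since $T$ is bounded,
\[
\E[N]\le(1+\eta+o(1))\,nT(V).
\]
By the method of types and \eqref{eq:uc}, a round accepts a given $V'$ with a wrong partition with probability at most
\[
\exp\{-n(1-\eta)T(V')D_{w'}(V'\|V)+o(n)\}.
\]
All $n^2$ rounds fail with probability at most $2^{-n^2}$. By \eqref{eq:potential}, we can therefore fix $n$ so that, throughout $\mathcal K$,
\[
P_e\le\eta,\qquad \frac{-\ln P_e}{\E[N]}\ge\frac{1-\eta}{1+\eta}\,(a_k(P)-\eta)-\eta.
\]

\emph{Step 4: the limit.} Fix any instance on $\mathcal X$. The law of its processed data converges to it weakly as $k\to\infty$. By Lemma \ref{lem:quant}(a), the pairwise distances converge as well. This law therefore lies in $\mathcal K$ and has the correct partition for all large $k$. Lower semicontinuity completes the proof.
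\end{proof}

\section{Proposed Sequential Algorithm and Its Optimality}
\label{sec:alg}

Inequality \eqref{eq:potential} shows that designing an algorithm amounts to choosing how its sample size $T$ depends on the instance. FSS algorithms keep $T$ constant, and the fixed-confidence bound corresponds to $T=1/S$. Algorithm \ref{alg:glr} uses $T=S^{-b}$ with $0<b<1$. Equivalently, it compares the generalized log-likelihood ratio (GLR) $nS_k(\hat P_n^{[k]})$ with a threshold that \emph{decreases} as $n^{1-1/b}$.

\begin{algorithm}[h]
\caption{SLINK-GLR}
\label{alg:glr}
\textbf{Input:} the $M$ sequences, $K$, $C$, and $b\in(0,1)$\;
Let $k$ be the largest integer with $|A_k|\le\sqrt C$ (or $k=1$ if there is none)\;
\For{$n=1,2,\dots$}{
Take one sample of each sequence and update the quantized empirical tuple $Q=\hat P_n^{[k]}$\;
\If{$n\,S_k(Q)^b\ge C$ or $n=C^2$}{stop and output the SLINK partition of $Q$\;}
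}
\end{algorithm}

\subsection{Analysis of SLINK-GLR}
Let $\kl(x,y)=x\ln(x/y)-x+y\ge0$. For probability densities $p$ and $q$, we have $D(p\|q)=\int\kl(p,q)$. Define
\[
\frac1{\kappa_S(b)}=\max_{0<x\le1}x^b\,\kl(1,x)^{1-b},\qquad
\frac1{\kappa_F(b)}=\max_{0<x\le1}x^b\,\kl(x,1)^{1-b}.
\]

\begin{theorem}
\label{thm:e}
For both MMD and KSD, SLINK-GLR is consistent, and on every instance
\[
\alpha(P)\ge\max\left\{\kappa_S(b)\,S(P),\ \kappa_F(b)\,S(P)^bF(P)^{1-b}\right\}.
\]
For $b=1-1/e$ we have $\kappa_S(b)=e$, so that $\alpha(P)\ge e\,S(P)$.
\end{theorem}

For $b=1/2$, the constants are $\kappa_S=2.48\ldots$ and $\kappa_F=3.13\ldots$. The proof rests on two inequalities along a line of mixtures. We obtain them by comparing integrands, a standard method for $f$-divergences \cite{sv}.

\begin{lemma}
\label{lem:kl}
Let $P,Q$ be tuples, $0<u<1$, and $R=uP+(1-u)Q$. Then
\begin{align}
D(P\|R)+\left(\tfrac1u-1\right)D(Q\|R)&\le\ln\tfrac1u\cdot D(Q\|P),\label{eq:kl1}\\
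D(R\|P)+\ln\tfrac1u\cdot D(Q\|R)&\le(1-u)\,D(Q\|P).\label{eq:kl2}
\end{align}
\end{lemma}
\begin{proof}
It suffices to prove both inequalities with $\kl$ in place of $D$, for numbers $p,q\ge0$ and $r=up+(1-u)q$. For $q=0$ they are equalities. For $q>0=p$ the right sides are infinite. By homogeneity, we may therefore take $q=1$ and $p>0$.

Let $\Phi_1$ be $u$ times the difference between the right and left sides of \eqref{eq:kl1}, and let $\Phi_2$ be that difference for \eqref{eq:kl2}. Then
\begin{align*}
\Phi_1(p)&=u\ln\tfrac1u\cdot(p-1-\ln p)-up\ln p+r\ln r,\\
\Phi_2(p)&=up\ln p-r\ln r-\ln\tfrac1u\cdot(r-1-\ln r).
\end{align*}
Both vanish at $p=1$. With $J_\lambda(z)=\ln(1+(\lambda-1)z)-z\ln\lambda$, differentiation gives
\[
\Phi_1'(p)=uJ_u(1-1/p),\qquad\Phi_2'(p)=uJ_{1/u}(1-1/r).
\]
The function $J_\lambda$ is concave and vanishes at $0$ and $1$, so it has the sign of $z$ for $z<1$. Both derivatives thus have the sign of $p-1$. Hence $\Phi_1,\Phi_2\ge0$.
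\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:e}]
\emph{Step 1: a bound for two instances.} Let $V,Q$ be instances on $A_k$ with partitions $\pi\ne\pi'$. We claim that
\begin{equation}
D(Q\|V)\ge S_k(Q)^b\max\left\{\kappa_S(b)S_k(V)^{1-b},\ \kappa_F(b)F_k(V)^{1-b}\right\}.
\label{eq:key}
\end{equation}
Assume that $D(Q\|V)$ is finite, and put $x=S_k(Q)/D(Q\|V)\in(0,1]$. By \eqref{eq:lip} and \eqref{eq:disjoint}, the sets $\{g_\pi>0\}$ and $\{g_{\pi'}>0\}$ are open and disjoint. So some point $R=uV+(1-u)Q$ with $0<u<1$ lies in neither. This $R$ is feasible in the definitions of $S_k(Q)$, $S_k(V)$ and $F_k(V)$. Lemma \ref{lem:kl} gives
\begin{align*}
S_k(V)/D(Q\|V)&\le\ln\tfrac1u-\left(\tfrac1u-1\right)x\le\kl(1,x),\\
F_k(V)/D(Q\|V)&\le1-u+x\ln u\le\kl(x,1).
\end{align*}
The last inequality in each line holds because the middle expression is largest at $u=x$. The definitions of $\kappa_S$ and $\kappa_F$ now yield \eqref{eq:key}.

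\emph{Step 2: probability of error.} Fix an instance $P$ with partition $\pi$, and put $V=P^{[k]}$. By Lemma \ref{lem:quant}(a), $V$ is an instance with partition $\pi$ for large $C$. Let $\Lambda_k$ be the maximum in \eqref{eq:key}.

Suppose that the algorithm stops at time $n$ with empirical tuple $Q$ and errs. If the threshold was crossed, then $Q\in\Alt(V)$, and \eqref{eq:key} gives $nD(Q\|V)\ge C\Lambda_k$. Otherwise $n=C^2$ and $g_\pi(Q)\le0$, so $nD(Q\|V)\ge C^2F_k(V)$.

The empirical tuple at time $n$ equals $Q$ with probability at most $e^{-nD(Q\|V)}$. There are at most $C^2(C^2+1)^{M\sqrt C}=e^{o(C)}$ pairs $(n,Q)$. A union bound and Lemma \ref{lem:quant}(b),(c) give
\begin{equation}
\liminf_{C\to\infty}\frac{-\ln P_e(P)}C\ge\max\left\{\kappa_S(b)S(P)^{1-b},\ \kappa_F(b)F(P)^{1-b}\right\}.
\label{eq:pe}
\end{equation}

\emph{Step 3: expected sample size.} Let $0<s<S(P)$. By Lemma \ref{lem:quant}(b), there is $\xi>0$ such that, for all large $k$, $\TV(Q,P^{[k]})\le\xi$ implies $S_k(Q)\ge s$. Put $n_0=\lceil Cs^{-b}\rceil$. Hoeffding's inequality and a union bound over subsets of $A_k$ give
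\[
\mathbb P[N>n_0]\le M2^{\sqrt C}e^{-2n_0\xi^2}.
\]
Since $N\le C^2$, we get $\E_P[N]\le n_0+o(1)$. Hence $\limsup\E_P[N]/C\le S(P)^{-b}$. Together with \eqref{eq:pe}, this proves the bound on $\alpha$.

\emph{Step 4: the constant.} Let $b=1-1/e$ and $x=e^{-v}$. Then
\[
\left(x^b\kl(1,x)^{1-b}\right)^e=e^{-(e-1)v}(e^{-v}-1+v).
\]
The derivative has the sign of $e(1-e^{-v})-(e-1)v$, which is concave and vanishes at $v=0$ and $v=1$. The maximum is therefore at $v=1$, where the value is $e^{-e}$. Thus $\kappa_S(b)=e$.
\end{proof}

\begin{remark}
There is no conflict with the fixed-confidence bound. For $b=1-1/e$, the error bound is $\exp\{-eC\,S(P)^{1/e}+o(C)\}$, which is not uniform in $P$. The algorithm has a better trade-off between actual error and sample size, but does not certify a prescribed confidence level.
\end{remark}

\begin{remark}
On a fixed finite alphabet, the proof uses only that the instances with different answers form disjoint, relatively open sets of tuples. The factor $e$ therefore holds for every multiple-hypothesis problem of this form, with $S(P)$ the least divergence from $P$ to the complement of its own set. This includes clustering by complete linkage or $k$-medoids.
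\end{remark}

\subsection{Optimality of the constants}
Lemma \ref{lem:kl} is nearly tight when $Q$ is obtained from $P$ by deleting a rare symbol. This is the Poisson regime in which $1/e$ also appears in the capacity of the photon channel \cite{wyner}. We build a long cycle in which all steps but one are of this kind.

\begin{theorem}
\label{thm:sharp}
Let $d$ be the MMD of the kernel $e^{-(x-y)^2/2}$ on $\mathbb R$. Let $a$ be any of the three achievable functions
\[
e\,S,\qquad F,\qquad\kappa_F(1/2)\sqrt{SF}.
\]
For every $\lambda>1$, there are $M$ and $K$ for which $\lambda a$ is not achievable.
\end{theorem}

\begin{proof}
Fix $u\in(0,1)$ and $\zeta>0$ with $u\pm\zeta\in(0,1)$. Then fix a small $\epsilon>0$, depending only on $u$ and $\zeta$, and an integer $L$. We let $h\to0$. All $O(\cdot)$ constants are absolute, and $\langle\cdot,\cdot\rangle$ is the inner product associated with the MMD.

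\emph{Step 1: the instances.} Put
\[
q=\tfrac12(\delta_h+\delta_{-h}),\qquad\ell=\|q-\delta_0\|\sim\tfrac{\sqrt3}2h^2,\qquad c=\ell^{3/2}.
\]
Thus $\ell\sqrt c=o(c)$ and $c=o(\ell)$. Define
\[
f(x)=\frac{\langle q-\delta_0,\delta_x-\delta_0\rangle}\ell=\frac{e^{-x^2/2}(e^{-h^2/2}\cosh hx-1)+1-e^{-h^2/2}}\ell.
\]
We have $f\ge0$, $f(0)=0$ and $f(\pm h)=\ell$. The function $f$ attains its maximum $s$ at some point $y$, and $1/2\le s\le\sqrt2$ for small $h$. Set $r_t=\ell-suc+t\epsilon c/L$. There are two kinds of groups of sequences.
\begin{itemize}
\item \emph{Switch} $j$, for $1\le j\le L$, has one \emph{lead} sequence with law $(1-x_j)\delta_0+x_j\delta_y$ and $\lceil1/\epsilon\rceil$ \emph{copies} with law $q$. The whole group is translated by $10j$, which we suppress in the notation.
\item \emph{Reserve} $j$, for $1\le j\le L$, has two sequences. Let $\nu_1,\dots,\nu_{2L}$ be uniform on disjoint intervals of length $1/(100\ell^2)$. Their squared mutual distances are $(200\sqrt{2\pi}+o(1))\ell^2$, so the distances exceed $20\ell$. Reserve $j$ consists of $\nu_j$ and the mixture of $\nu_j$ and $\nu_{L+j}$ at distance $r_j$ from $\nu_j$.
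\end{itemize}
For $0\le t\le L$, let $P^t$ have $x_j=\epsilon c$ for $j\le t$ and $x_j=c$ for $j>t$. Define a partition $\pi_t$ as follows. For $j\le t$, switch $j$ is split into its lead and its copies, and reserve $j$ is one block. For $j>t$, switch $j$ is one block and reserve $j$ is split. Each $\pi_t$ has $K=3L$ blocks.

\emph{Step 2: stability of the partition.} Let $H^2(p,p')=\int(\sqrt{dp}-\sqrt{dp'})^2$, which is at most the divergence in either direction. We claim that $g_{\pi_t}(R)>0$ whenever
\begin{enumerate}
\item[(i)] $\sum_iH^2(P^t_i,R_i)\le c$;
\item[(ii)] for $j\le t$, the lead of switch $j$ has mass at most $(u-\zeta)c$ outside $\{0\}$ under $R$;
\item[(iii)] for $j>t$, the lead of switch $j$ has mass at least $(u+\zeta)c$ at $y$ under $R$.
\end{enumerate}

We first bound the displacements allowed by (i). A lead has mass at most $4c$ outside $\{0\}$, so it is within $O(c)$ of $\delta_0$. A copy with $H^2\le\tau$ has mass at most $\tau$ outside $\{\pm h\}$, and its masses at $\pm h$ are $\frac12+O(\sqrt\tau)$. It is therefore within $O(\tau+h\sqrt\tau)$ of $q$.

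A reserve sequence has a density $p=O(\ell^2)$. If its perturbation has density $\rho$ and singular part $\sigma$, the difference of the two laws is
\[
\left[\sigma+(\sqrt\rho-\sqrt p)^2dx\right]+2\sqrt p\,(\sqrt\rho-\sqrt p)\,dx.
\]
The bracket has mass at most $c$. The last term has $L^2$ norm $O(\ell\sqrt c)$, and hence MMD norm $O(\ell\sqrt c)$ by Young's inequality. So the displacement is $O(c)$.

All these displacements are $o(\ell)$. Sequences in different groups therefore stay more than $2\ell$ apart, and the copies in a switch stay within $o(\ell)$ of each other. We compare the remaining distances with the threshold $r_{t+1/2}\in(r_0,r_0+2\epsilon c)$. We use the elementary bound
\begin{equation}
0\le\|v+z\|-\|v\|-\frac{\langle v,z\rangle}{\|v\|}\le\frac{\|z\|^2}{\|v\|}\qquad(\|z\|\le\|v\|/2).
\label{eq:taylor}
\end{equation}

For reserve $j$, let $v$ be the difference of its two laws. The function $x\mapsto\langle v,\delta_x\rangle/\|v\|$ is uniformly $O(\ell)$, and the laws move by $O(\sqrt c)$ in total variation. By \eqref{eq:taylor}, the perturbed distance is $r_j+O(\ell\sqrt c+c^2/\ell)=r_j+o(c)$. It is below the threshold for $j\le t$ and above it for $j>t$.

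Let $p'$ and $q'$ be the perturbed laws of the lead and a copy in switch $j$. If $j\le t$, then for every copy (ii) gives
\[
\|q'-p'\|\ge\int f\,d(q'-p')\ge\ell(1-c)-s(u-\zeta)c=r_0+s\zeta c-o(c).
\]
If $j>t$, some copy has $H^2\le\epsilon c$. For this copy, (iii) and \eqref{eq:taylor} with $v=q-\delta_0$ give
\[
\|q'-p'\|\le\ell+s\epsilon c-s(u+\zeta)c+O\!\left(\frac{h^2\epsilon c+c^2}\ell\right)=r_0-s\zeta c+O(\epsilon c).
\]
For small $\epsilon$, the first distance is above the threshold and the second is below it. Thus each block of $\pi_t$ is connected by distances below the threshold, and all distances between blocks exceed it. This proves the claim. In particular, $P^t$ is an instance with partition $\pi_t$.

\emph{Step 3: the benchmarks.} A tuple with $g_{\pi_t}\le0$ violates (i), (ii) or (iii). Data processing gives $D(p\|p')\ge\kl(p(E),p'(E))$ for any event $E$. Hence
\begin{align*}
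S(P^t)&\ge c\min\{1,\ \kl(\epsilon,u-\zeta),\ \kl(1,u+\zeta)\},\\
F(P^t)&\ge c\min\{1,\ \kl(u-\zeta,\epsilon),\ \kl(u+\zeta,1)\}.
\end{align*}
As $\epsilon\to0$ and then $\zeta\to0$, the two minima tend to
\[
S_u=\min\{u,\kl(1,u)\},\qquad F_u=\kl(u,1).
\]

\emph{Step 4: the cycle.} We have $D(P^{t+1}\|P^t)\le-\ln(1-c)$ for $t<L$, and $D(P^0\|P^L)\le Lc\ln(1/\epsilon)$. If $\lambda a$ is achievable, Theorem \ref{thm:cycle} gives
\[
\lambda\min_t\frac{a(P^t)}c\le(1+o(1))\left(L\ln\frac1\epsilon\right)^{1/(L+1)}.
\]
Suppose that $\lambda a$ is achievable for all $M$ and $K$. Let $h\to0$, $L\to\infty$, $\epsilon\to0$ and $\zeta\to0$, in this order. We obtain $\lambda a_u\le1$, where $a_u$ is $a$ evaluated with $S=S_u$ and $F=F_u$.

For $a=eS$, take $u=1/e$, so that $S_u=1/e$. For $a=F$, let $u\to0$, so that $F_u\to1$. For the third function, take the maximizer $u=0.284\ldots$ of $u\,\kl(u,1)$. It is below $1/e$, so $S_u=u$ and $a_u=1$. In each case $\lambda\le1$.
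\end{proof}

\section{Nearly Tied Instances}
\label{sec:ties}

Clustering needs the most samples when $d_I$ is close to $d_H$, as in \cite[Example 4]{source}. In this section, $d$ is an MMD.

A \emph{tie} is a tuple $P^\circ$ of distributions with full support such that $d_I^\pi(P^\circ)=d_H^\pi(P^\circ)=r>0$ for some $\pi$. It is \emph{simple} if exactly two pairs of sequences are at distance $r$. For example, use the Gaussian kernel and unit-variance Gaussian distributions on $\mathbb R$. A simple tie occurs when the $(K-1)$th and $K$th largest gaps between consecutive means are equal and positive, and no other difference of means has that value.

We consider one more algorithm, \emph{SLINK-GAP}. It stops at the first $n$ with
\[
\Delta(\hat P_n)\ge C/n,
\]
and outputs the SLINK partition. The statistic is the difference between two consecutive merge distances of SLINK, so each step costs the same as in SLINK-SEQ.

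\begin{theorem}
\label{thm:four}
Let $P^\circ$ be a tie, and take limits over instances $P$ with full supports converging weakly to $P^\circ$. Then $F(P)/S(P)\to1$, and:
\begin{enumerate}
\item[(a)] SLINK-GLR has $\liminf\alpha(P)/F(P)\ge b^{-2b}(1-b)^{-2(1-b)}$. This equals $4$ for $b=1/2$ and $3.72\ldots$ for $b=1-1/e$.
\item[(b)] SLINK-SEQ with any threshold $C/n^\beta$, $\beta>0$, has $\limsup\alpha(P)/F(P)\le1$.
\end{enumerate}
If the tie is simple, then also:
\begin{enumerate}
\item[(c)] SLINK-GAP has $\liminf\alpha(P)/F(P)\ge4$.
\item[(d)] Every consistent algorithm has $\liminf\alpha(P)/F(P)\le4$. If it meets the fixed-confidence bound, then $\alpha(P)/F(P)\to1$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Local coordinates.} By \eqref{eq:disjoint} and continuity, the partition $\pi$ of any instance near $P^\circ$ satisfies $d_I^\pi(P^\circ)=d_H^\pi(P^\circ)=r$. We consider only such $\pi$. Near $P^\circ$, the function $g_\pi$ depends only on the distances of pairs that are at distance $r$ in $P^\circ$.

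Let $\mathcal V$ be the span of the bounded continuous functions $x\mapsto\langle P_j^\circ,\delta_x\rangle$. Let $\psi_i$ be a vector of functions forming an orthonormal basis, in $L^2(P_i^\circ)$, of $\{f-\int f\,dP_i^\circ:f\in\mathcal V\}$. Because $P_i^\circ$ has full support, each $f\in\mathcal V$ is an affine function of $\psi_i$ on all of $\mathcal X$. Put $\mu(U)=(\int\psi_i\,dU_i)_{i\le M}$, so that $|\mu(U)-\mu(V)|=O(\max_id(U_i,V_i))$.

If $V\to P^\circ$ weakly, the covariance $\Sigma_i$ of $\psi_i$ under $V_i$ tends to the identity. For $U,V\to P^\circ$ and $z\to0$, we have three facts.
\begin{enumerate}
\item[(L1)] $D(U\|V)\ge(\frac12-o(1))|\mu(U)-\mu(V)|^2$. To see this, apply $D(U_i\|V_i)\ge\int\phi\,dU_i-\ln\int e^\phi dV_i$ to $\phi=(\mu_i(U)-\mu_i(V))^{\top}\psi_i$.
\item[(L2)] Let $V_i^z$ have density $1+z_i^\top\Sigma_i^{-1}(\psi_i-\mu_i(V))$ with respect to $V_i$. Then $\mu(V^z)=\mu(V)+z$ and $\TV(V^z,V)=O(|z|)$. By Taylor expansion, both $D(V\|V^z)$ and $D(V^z\|V)$ equal $(\frac12+o(1))|z|^2$.
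\item[(L3)] If $\mu(U)=\mu(V)$, then $g_\pi(U)-g_\pi(V)=o(\max_id(U_i,V_i))$. Indeed, the Hilbert norm is continuously differentiable away from $0$, and the gradients of the relevant distances at $P^\circ$ lie in $\mathcal V$.
\end{enumerate}

Suppose that $V,R\to P^\circ$, $g_\pi(R)\le0$ and $\max_id(V_i,R_i)=O(t)$, where $t\downarrow0$. Then
\begin{equation}
g_\pi(V^z)<0\quad\text{for some }z=\mu(R)-\mu(V)+o(t).
\label{eq:tilt}
\end{equation}
To prove this, apply the move \eqref{eq:move} of the Appendix to $R$ with $\theta=\epsilon t$. The result $R'$ has $g_\pi(R')\le-\epsilon tr/2$ and $\mu(R')=\mu(R)+O(\epsilon t)$. For $z=\mu(R')-\mu(V)$, (L3) gives $g_\pi(V^z)\le-\epsilon tr/2+o(t)$. Now let $\epsilon\to0$ sufficiently slowly.

Taking $V=P$ and $R=P^\circ$ in \eqref{eq:tilt} shows that $S(P)$ and $F(P)$ tend to $0$. Next, let $R$ attain either infimum up to a factor $1+o(1)$, with divergence $t^2$. Pinsker's inequality allows us to apply \eqref{eq:tilt}. By (L1) and (L2), both $S(P)$ and $F(P)$ are then at most $(1+o(1))t^2$. Hence $F(P)/S(P)\to1$.

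\emph{Part (a).} We show that, for instances $V$ and $Q\in\Alt(V)$ on $A_k$,
\begin{equation}
S_k(Q)^bS_k(V)^{1-b}\le\left(b^{2b}(1-b)^{2(1-b)}+o(1)\right)D(Q\|V)
\label{eq:keylocal}
\end{equation}
as $V\to P^\circ$, uniformly in $Q$ and $k$. The tuples $V^z$ and $Q^z$ are again on $A_k$, so $S_k(V)\to0$ as above. Put $t^2=D(Q\|V)$ and pass to subsequences. If $t$ stays away from $0$, then \eqref{eq:keylocal} follows from $S_k(Q)\le t^2$.

If $t\to0$, choose $R=uV+(1-u)Q$ as in Step 1 of the proof of Theorem \ref{thm:e}. Apply \eqref{eq:tilt} at both $Q$ and $V$. Since $\mu$ is affine, (L1) and (L2) give
\[
S_k(Q)\le(u^2+o(1))t^2,\qquad S_k(V)\le((1-u)^2+o(1))t^2.
\]
Maximizing $u^{2b}(1-u)^{2(1-b)}$ proves \eqref{eq:keylocal}. A weakly open set containing $P$ contains $P^{[k]}$ for large $k$. We may therefore use \eqref{eq:keylocal} in place of \eqref{eq:key} in Steps 2 and 3 of that proof, which gives (a).

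\emph{Part (b).} Suppose that a bounded statistic converges to $\Gamma>0$, with each fixed deviation having exponentially small probability. The first time $N$ at which it reaches $C/n^\beta$ then satisfies $N/C^{1/\beta}\to\Gamma^{-1/\beta}$ almost surely. The exponential tails give convergence of the mean as well. This applies to SLINK-SEQ and SLINK-GAP by concentration of the empirical MMD; compare \cite[Thm.~4]{source}. Both are consistent, since $N\to\infty$ and SLINK is eventually correct almost surely.

For SLINK-SEQ, we get $\E_P[N]\sim(C/d_H(P))^{1/\beta}$. By Proposition \ref{prop:fss}, choose $Q\in\Alt(P)$ with $D(Q\|P)\le(1+o(1))F(P)$. Both $d_H(P)$ and $d_H(Q)$ tend to $r$, so \eqref{eq:ratio} gives (b).

\emph{Simple ties.} Let $G$ be the difference of the two tied distances. In $P^\circ$, the distances below $r$ form a graph with $K+1$ components, and the two tied pairs merge different pairs of components. Near $P^\circ$ there are therefore two possible partitions, for which $g_\pi$ equals $G$ and $-G$. As in (L3),
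\[
G(U)-G(V)=\gamma^\top(\mu(U)-\mu(V))+o\left(\max_id(U_i,V_i)\right).
\]
Here $\gamma\ne0$, because some sequence belongs to only one of the two pairs, and the gradient of that pair's distance is a nonconstant function. From (L1), (L2) and Pinsker's inequality,
\begin{equation}
D(U\|V)\ge(1-o(1))\frac{(G(U)-G(V))^2}{2|\gamma|^2},\qquad S(P)\sim F(P)\sim\frac{\Delta(P)^2}{2|\gamma|^2}.
\label{eq:simple}
\end{equation}

\emph{Part (c).} Write $\Delta=\Delta(P)$ and $\pi=\pi(P)$. Let $\lambda^*$ be the infimum of $D(R\|P)/(-g_\pi(R))$ over $R$ with $g_\pi(R)<0$. The divergence $D(R\|P)$ is bounded away from $0$ on $\{g_\pi\le\Delta/2\}$. Hence $\lambda^*>0$, and for $0<\lambda<\lambda^*$,
\[
\sup_R\{-\lambda g_\pi(R)-D(R\|P)\}<0.
\]
By Sanov's theorem and Varadhan's lemma \cite{dz}, this supremum is the exponential growth rate of $\E[e^{-\lambda ng_\pi(\hat P_n)}]$. By \eqref{eq:disjoint}, an error at time $n$ requires $g_\pi(\hat P_n)\le-C/n$. Therefore
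\[
P_e(P)\le e^{-\lambda C}\sum_n\E\left[e^{-\lambda ng_\pi(\hat P_n)}\right]=O(e^{-\lambda C}).
\]
Since $\E_P[N]\sim C/\Delta$, we get $\alpha(P)\ge\lambda^*\Delta$.

It remains to bound $\lambda^*$. Let $g_\pi(R)=-x<0$. If $D(R\|P)>\sqrt\Delta$, then $D(R\|P)/x\ge\sqrt\Delta/B$, which is much larger than $\Delta$. Otherwise $R\to P^\circ$, and \eqref{eq:simple} gives
\[
\frac{D(R\|P)}x\ge(1-o(1))\frac{(\Delta+x)^2}{2|\gamma|^2x}\ge(1-o(1))\frac{2\Delta}{|\gamma|^2}.
\]
Thus $\alpha(P)\ge(4-o(1))F(P)$.

\emph{Part (d).} Let $P^\pm=(P^\circ)^{\pm t\gamma/|\gamma|}$ with $t\downarrow0$. These instances have different partitions, and $F(P^\pm)\sim t^2/2$. The divergence between them in either direction is $(2+o(1))t^2$. Theorem \ref{thm:cycle}, applied to this cycle of length two, shows that one of them has $\alpha\le(4+o(1))F$.

Finally, an algorithm that meets the fixed-confidence bound has $\alpha\ge S$ and $\E_Q[N]/\E_P[N]\to S(P)/S(Q)$. Take $Q=P^z$, where $z$ is parallel to $\gamma$, has length $\sqrt{\Delta(P)}$, and reverses the sign of $G$. By (L2) and \eqref{eq:simple}, $D(Q\|P)\sim S(Q)$. Then \eqref{eq:ratio} gives $\alpha(P)\le(1+o(1))S(P)$.
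\end{proof}

\section{Conclusions}
\label{sec:concl}

We characterized the lower semicontinuous error exponents that a universal sequential clustering algorithm can achieve, with or without bandit sampling. This answers the question on fundamental limits raised in \cite{source}. One algorithm achieves $e$ times the Chernoff exponent on every instance, and $e$ is the best constant valid for all problem sizes. No constant gain over FSS SLINK holds in that generality. Near a simple tie, the best gain is $4$, and a small change in the stopping rule of SLINK-SEQ attains it.

These results are asymptotic, and we have not studied performance at moderate error probabilities. The statistic of SLINK-GLR involves a nonconvex optimization, for which we claim no efficient method. The proof that $e$ is optimal uses the Gaussian kernel and a growing number of sequences. For this kernel and fixed $M$ and $K$, our results place the best constant in $[e,4]$. Its exact value remains open, as do the best constants for KSD and for bandit sampling.

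\appendices
\section{Perturbation and Quantization Lemmas}

\begin{lemma}
\label{lem:cross}
\begin{enumerate}
\item[(a)] For each $\theta\in(0,1/2)$ there is $\eta>0$ with the following property. If $g_\pi(R)\le\eta$, then some instance $Q$ with $\pi(Q)\ne\pi$ satisfies $Q_i\ge(1-2\theta)R_i$ for all $i$. In particular, $D(P\|Q)\le D(P\|R)-M\ln(1-2\theta)$ for every $P$.
\item[(b)] If $d$ is an MMD and the instance $P$ has full supports, then $F(P)=\inf_{Q\in\Alt(P)}D(Q\|P)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Fix points $x,y$ with $d_0=d(\delta_x,\delta_y)>0$, and take $\eta<\theta^2d_0/(M+1)$. We first make $g_\pi$ negative. If it is not negative already, let the pair $i,j$ attain $d_H=d_H^\pi(R)$. Define
\begin{equation}
R_m'=\begin{cases}(1-\theta)R_m+\theta R_j,&m\text{ in the block of }i,\\(1-\theta)R_m+\theta R_i,&\text{otherwise.}\end{cases}
\label{eq:move}
\end{equation}
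Distances within blocks are multiplied by $1-\theta$, and the distance between $i$ and $j$ by $1-2\theta$. Thus $g_\pi(R')\le(1-\theta)g_\pi(R)-\theta d_H$. This is negative if $d_H>\eta/\theta$.

Suppose instead that $d_H\le\eta/\theta$. Choose an index set $U$ that splits some block but does not separate $i$ from $j$. The set $\{i,j\}$ works unless both indices are singleton blocks. In that case, take one member of a larger block. Set $R_m'=(1-\theta)R_m+\theta\delta_x$ for $m\in U$, and use $\delta_y$ in place of $\delta_x$ outside $U$. Under $R$, each block has diameter at most $Md_I^\pi(R)\le Md_H$. Hence
\[
g_\pi(R')\le d_H-(\theta d_0-Md_H)<0.
\]

Next, we break ties. Suppose that two different pairs are at equal distance. Name one of them $\{i,j\}$, with $i$ not in the other pair. If the distance is positive, move distribution $i$ slightly toward distribution $j$. If it is zero, move distribution $i$ slightly toward one of $\delta_x,\delta_y$ that is at positive distance from it. Either move breaks this tie, and a small enough move preserves all strict inequalities.

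After finitely many moves, of total weight at most $\theta$, all distances are distinct. The SLINK partition of the resulting tuple $Q$ then has a positive gap, while $g_\pi(Q)<0$.

(b) By \eqref{eq:disjoint}, $F(P)$ is at most the stated infimum. Conversely, let $g_\pi(R)\le0$ and $D(R\|P)<\infty$. Perform the moves above with arbitrarily small weights, using \eqref{eq:move} if $d_H>0$ and the second move if $d_H=0$. Each move has an effect at least proportional to its weight. It therefore still works if each distribution being mixed in is replaced by one sufficiently close in $d$, where the required closeness does not depend on the weight.

Distributions with bounded density with respect to $P_m$ are weakly dense, and hence dense for $d$. Use these in coordinate $m$. By convexity, the resulting $Q\in\Alt(P)$ has $D(Q\|P)$ at most $D(R\|P)$ plus an arbitrarily small amount.
\end{proof}

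\begin{lemma}
\label{lem:quant}
Let $P$ be a tuple, and let $Q^k$ be tuples on $A_k$ with $\TV(Q^k,P^{[k]})\to0$.
\begin{enumerate}
\item[(a)] The pairwise distances of $Q^k$ converge to those of $P$.
\item[(b)] If $P$ is an instance, then $\liminf S_k(Q^k)\ge S(P)$.
\item[(c)] If $P$ is an instance, then $\liminf F_k(P^{[k]})\ge F(P)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $Q^k\to P$ weakly, which suffices for MMD. The KSD between two quantized distributions is the largest absolute difference of the original distribution functions at the cut points. This tends to the original KSD by right-continuity. Passing from $P^{[k]}$ to $Q^k$ changes distances by $o(1)$.

(b) Let $\pi=\pi(P)$. Suppose that, along a subsequence, tuples $R$ on $A_k$ satisfy $g_\pi(R)\le0$ and $D(Q^k\|R)\le s$. We show that $S(P)\le s$.

First, we replace $Q^k$ by $P^{[k]}$. In one coordinate, write $p,q,r$ for $P_i^{[k]},Q_i^k,R_i$. Let $\nu=(p-q)_+$, whose mass $\tau$ tends to $0$. Put $q'=(q+\nu)/(1+\tau)$ and $r'=(r+\nu)/(1+\tau)$. Then $q'$ is a mixture giving weight $1/(1+\tau)$ to $p$. With $\mathsf h$ the binary entropy,
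\[
\frac{D(p\|r')}{1+\tau}-\mathsf h\!\left(\frac1{1+\tau}\right)\le D(q'\|r')\le\frac{D(q\|r)}{1+\tau}.
\]
The right inequality is joint convexity. The left one holds because mixing the first argument lowers the average divergence by a mutual information, which is at most the entropy of the weights. We obtain $R'$ with $D(P^{[k]}\|R')\le s+o(1)$ and $g_\pi(R')\le o(1)$.

Next, we lift $R'$ to $\mathcal X$. Let $\bar p=\frac1M\sum_iP_i$. For $x\in A_k$, let $W_x$ be $\bar p$ conditioned on the cell of $x$, or $\delta_x$ if that cell has no mass. For MMD, fix $\epsilon\in(0,1)$ and replace $W_x$ by $(1-\epsilon)\delta_x+\epsilon W_x$ on the unbounded cells. Put $R_i''=\sum_xR_i'(x)W_x$. If $E_k$ is the union of the unbounded cells, then
\[
D(P_i\|R_i'')\le D(P_i^{[k]}\|R_i')+\left[D(P_i\|\bar p)-D(P_i^{[k]}\|\bar p^{[k]})\right]+P_i(E_k)\ln\frac1\epsilon,
\]
where the last term is absent for KSD. That term tends to $0$. The bracket also tends to $0$, by martingale convergence of the densities, which are bounded by $M$.

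For KSD, the lift preserves all distances. Within a cell, the difference of two lifted distribution functions lies between its values at the ends of the cell. For MMD, uniform continuity of the kernel gives $d(R_i'',R_i')\le\epsilon B+o(1)$. In both cases,
\[
D(P\|R'')\le s+o(1),\qquad g_\pi(R'')\le4\epsilon B+o(1).
\]
Given $\theta$, choose $\epsilon$ small enough for Lemma \ref{lem:cross}(a) to apply. Then $S(P)\le s-M\ln(1-2\theta)$. Let $\theta\to0$.

(c) Suppose that, along a subsequence, tuples $R^k$ on $A_k$ satisfy $g_\pi(R^k)\le0$ and $D(R^k\|P^{[k]})\le s$. Spread the mass of $R_i^k$ in each cell according to the conditional law of $P_i$. This gives $\tilde R^k$ with $D(\tilde R^k\|P)\le s$.

The densities of $\tilde R_i^k$ with respect to $P_i$ are uniformly integrable. By the Dunford--Pettis theorem, a further subsequence converges setwise to a tuple $R$. Lower semicontinuity of divergence gives $D(R\|P)\le s$.

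The pairwise distances of $R^k$ converge to those of $R$. For MMD, this holds because $R^k\to R$ weakly. For KSD, setwise convergence implies uniform convergence of distribution functions, and (a) applies to $R$. Hence $g_\pi(R)\le0$, and $F(P)\le s$.
\end{proof}

\end{document}
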